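# LOWER BOUNDS FOR ROTATED DESCENT DIRECTIONS WITH EXACT LINE SEARCH, AND ACCELERATION ON SURFACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how much can be gained, under exact line search, by turning the negative gradient according to a fixed continuous rule that depends only on its direction. In $\mathbb R^n$, $n\ge3$, no such rule improves the worst-case factor $(\kappa-1)/(\kappa+1)$ of steepest descent on positive semidefinite quadratic forms, where $\kappa$ is the ratio of the extreme positive eigenvalues. On definite forms, the gain in iterations is bounded independently of $\kappa$.

Dimension two is exceptional. On an oriented Riemannian surface, rotation through a fixed acute angle $\vartheta$, with $\vartheta/\pi$ irrational and $|\sin\vartheta|\le(\kappa-1)/(\kappa+1)$, achieves the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ near a nondegenerate minimizer. No prescribed sequence of angles has a better worst case on planar quadratics. If $\vartheta/\pi$ is badly approximable, $N$ steps on a $C^1$ quasiconvex function in the plane reduce a bounded sublevel set to width $O(\log N/N)$, unless a stationary point is reached.

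**KEYWORDS:** Sufficient descent directions, Lower bounds, Exact line search, Quasiconvex functions, Riemannian surfaces.

## 1 Introduction

Let $f$ be a continuously differentiable function on a complete finite-dimensional Riemannian manifold $M$. We are interested in the speed of descent methods for

$$\min_{x\in M}f(x).\tag{1}$$

Souza, Santos and Cruz Neto carried the sufficient descent directions of Dussault(2000) over to manifolds, for quasiconvex $f$ and Armijo steps. In a two-dimensional experiment they rotate the negative gradient by $55^\circ$ to $60^\circ$, and they report fewer iterations than steepest descent. Their convergence theorem gives no rate. It also does not cover rotations, since its normal cone condition admits only multiples of the negative gradient. We ask how large the gain from such directions can be. To separate the effect of the direction from that of the stepsize, we use exact line search throughout.

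For a condition number $\kappa>1$, write

$$r_\kappa=\frac{\kappa-1}{\kappa+1},\qquad \rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

On quadratics, a steepest descent step multiplies $\sqrt{f-\min f}$ by at most $r_\kappa$. The bound is attained by zigzagging, see Kantorovich(1948) and Akaike(1959). The closest work to ours is de Klerk et al(2017). They extend this bound to smooth strongly convex functions, and show that arbitrary deviations of angle at most $\vartheta$ replace $\kappa$ by $\kappa(1+\sin\vartheta)/(1-\sin\vartheta)$. Their extremal example alternates rotations by $\vartheta$ and $-\vartheta$. Skew-symmetric perturbations of the gradient flow are studied in Futami et al(2021).

The factor $\rho_\kappa$ can be reached without momentum by stepsizes built from bounds on the spectrum. See Young(1953), Pronzato and Zhigljavsky(2011) and Kalousek(2017) for quadratics, and Altschuler and Parrilo(2024) for separable functions.

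In this work we show that the answer depends on the dimension.

- In $\mathbb R^n$ with $n\ge3$, every continuous rule depending only on the gradient direction has a zigzag. Steepest descent is minimax optimal among these rules on semidefinite quadratics. On definite ones, each rule needs order $\kappa$ iterations per digit in the worst case (Theorem 1).
- In the plane, no prescribed sequence of rotations beats the Chebyshev bound on quadratics (Theorem 2).
- One fixed rotation, with $\vartheta/\pi$ irrational and $|\sin\vartheta|\le r_\kappa$, achieves the factor $\rho_\kappa$ near any nondegenerate minimizer of a $C^2$ function on an oriented surface (Theorem 3). The angle may be arbitrarily small, and the method is monotone and has no memory.
- For badly approximable $\vartheta/\pi$, the acceleration is global, up to a logarithm, for planar quasiconvex functions with a bounded initial sublevel set, as long as no stationary point is reached (Theorem 4).

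We know of no earlier result of these kinds.

Section 2 fixes the method. Section 3 treats dimension at least three, Section 4 surfaces, and Section 5 quasiconvex functions. Section 6 tabulates the rates.

## 2 Preliminaries

A *rule* is a continuous map $\Phi$ of the unit tangent bundle of $M$ to itself that preserves base points and satisfies $\langle\Phi(u),u\rangle>0$. It is *odd* if $\Phi(-u)=-\Phi(u)$. On $\mathbb R^n$ we take rules to be independent of the base point. On an oriented surface, the rotation $R(\vartheta)$ through an angle $|\vartheta|<\pi/2$ is an odd rule.

**Algorithm 1** *(Descent with direction rules $\Phi_0,\Phi_1,\dots$)*

**Initialization:** *Choose $x^0\in M$.*

**Main Step:** *Let $g^k=\operatorname{grad}f(x^k)$. If $g^k=0$, stop. Otherwise set*

$$d^k=-\|g^k\|\,\Phi_k\big(g^k/\|g^k\|\big),\qquad x^{k+1}=\exp_{x^k}(t_kd^k),$$

*where $t_k$ is the first positive critical point of $t\mapsto f(\exp_{x^k}(td^k))$.*

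If the algorithm stops, we extend the sequence as a constant. In $\mathbb R^n$ the step exists if the initial sublevel set is bounded, or if $f$ is a positive semidefinite quadratic form. For convex $f$ it minimizes $f$ along the ray.

**Remark 1** *If the rules turn vectors by at most $\vartheta<\pi/2$, then $\langle g^k,d^k\rangle\le-\cos\vartheta\,\|g^k\|^2$ and $\|d^k\|=\|g^k\|$. Thus $d^k$ is a sufficient descent direction in the sense of Souza et al. Their backtracking also imposes $t_k\le1$. With that cap, every choice of directions gives $\|x^{k+1}\|\ge(1-\mu)\|x^k\|$ for $f=\mu\|x\|^2/2$, so no rate can depend on $\kappa$ alone.*

For a positive semidefinite matrix $A$, put $f_A(x)=\frac12\langle Ax,x\rangle=\frac12\|x\|_A^2$. Let $\kappa(A)$ be the ratio of its largest eigenvalue to its smallest positive one. The next lemma transfers statements about quadratics to manifolds.

**Lemma 1** *Let $\bar x$ be a critical point of $f\in C^2(M)$ with positive definite Hessian $A$, and let $\Phi_k=\Phi$ for all $k$. Let $\Psi$ denote one step of Algorithm 1 for $f_A$ on $T_{\bar x}M$, with the restriction of $\Phi$ as rule. For each $N$, the first $N$ steps for $f$ exist when $x^0$ is near $\bar x$, and in normal coordinates at $\bar x$,*

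$$x^N=\Psi^N(x^0)+o(\|x^0\|).$$

**Proof:** The map $\Psi$ is continuous and positively homogeneous, so it suffices to treat $N=1$. Write $x^0=\varepsilon y$ with $\|y\|=1$. Dilate the coordinates by $1/\varepsilon$, and multiply the metric and $f-f(\bar x)$ by $\varepsilon^{-2}$. This does not alter the step.

As $\varepsilon\to0$, on compact sets the metric tends smoothly to the Euclidean one and the function tends to $f_A$ in $C^2$. The search direction converges uniformly in $y$, by continuity of $\Phi$. Hence the function along the search geodesic converges, in $C^1$ on bounded intervals and uniformly in $y$, to a strictly convex parabola with negative initial slope. Its first critical point therefore converges uniformly to the vertex of that parabola. ■

We will also use the following consequence of Jensen's formula. For real $s$,

$$\frac1{2\pi}\int_0^{2\pi}\log|s+\cos t|\,dt=\log\frac{m(s)}2,\qquad m(s)=\begin{cases}1,&|s|\le1,\\ |s|+\sqrt{s^2-1},&|s|>1.\end{cases}\tag{2}$$

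The constancy of this integral on $[-1,1]$ is the equalization property behind arcsine stepsizes, emphasized in Altschuler and Parrilo(2024).

## 3 The lower bound in dimension at least three

An exact line search makes $g^{k+1}$ orthogonal to $d^k$ in $\mathbb R^n$. We first find two gradient directions that can follow each other forever.

**Lemma 2** *Let $\Phi$ be a rule on $\mathbb R^n$, $n\ge3$. There are unit vectors $u,w$ with*

$$\langle\Phi(u),w\rangle=\langle\Phi(w),u\rangle=0,\qquad\langle u,w\rangle\ge0.$$

**Proof:** Let $X$ be the set of pairs of unit vectors with $\langle u,w\rangle\ge0$. On $X$ define $F(u,w)=\langle\Phi(u),w\rangle$ and $G(u,w)=F(w,u)$.

The compact sets $\{F=0\}$, $\{F\ge0\}$ and $\{F\le0\}$ are connected. Indeed, each projects onto the sphere by $(u,w)\mapsto u$. Each fibre consists of the unit vectors of a convex cone of dimension at least $n-1\ge2$, so it is connected. A compact space that maps continuously onto the sphere with connected fibres is connected.

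Suppose that $F$ and $G$ have no common zero. Then there is a sign $s$ with $sG>0$ on $\{F=0\}$. By symmetry, $sF>0$ on $\{G=0\}$. Thus $G$ has no zero on the connected set $\{sF\le0\}$, which contains $\{F=0\}$. Hence $sG>0$ on it, and the closed sets $\{sF\le0\}$ and $\{sG\le0\}$ are disjoint.

Restrict these two sets to the manifold $V\subset X$ of orthonormal pairs, with its invariant probability measure. The symmetries $w\mapsto-w$ and $u\mapsto-u$ show that each has measure at least $1/2$. The complement of their union in $V$ is open and null, hence empty. This is impossible, because $V$ is connected for $n\ge3$. ■

**Theorem 1** *Let $\Phi$ be a rule on $\mathbb R^n$, $n\ge3$, used at every step. Let $\vartheta<\pi/2$ be the largest angle between $u$ and $\Phi(u)$.*

**(a)** *For every $\kappa>1$ there are a positive semidefinite $A$ with $\kappa(A)=\kappa$ and a point $x^0$ such that*

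$$f_A(x^k)\ge r_\kappa^{2k}f_A(x^0)>0\quad\text{for all }k.$$

**(b)** *For every $\lambda>1$ there are a positive definite $A$ and a point $x^0\ne0$ such that $f_A(x^k)=r_\lambda^{2k}f_A(x^0)$ for all $k$, and*

$$\kappa(A)\le(1+2\tan^2\vartheta)\lambda+O(\sqrt\lambda).$$

*The implied constant depends only on $\vartheta$.*

**Proof:** Take $u,w$ from Lemma 2 and set

$$p=\frac{\Phi(u)}{\langle\Phi(u),u\rangle},\qquad q=\frac{\Phi(w)}{\langle\Phi(w),w\rangle}.$$

The pair $(p,q)$ is biorthogonal to $(u,w)$, so $u$ and $w$ are independent. Put

$$a=\frac{u-w}{\sqrt2},\quad b=\frac{u+w}{\sqrt2},\quad a'=\frac{p-q}{\sqrt2},\quad b'=\frac{p+q}{\sqrt2}.$$

Then $(a',b')$ is biorthogonal to $(a,b)$. Also $a\perp b$ and $0<\|a\|\le1\le\|b\|$. The matrix $E=I-a'a^T-b'b^T$ annihilates $a'$ and $b'$. For $\lambda>1$ and $\nu\ge0$ let

$$A=\lambda aa^T+bb^T+\nu E^TE.$$

Then $Aa'=\lambda a$ and $Ab'=b$, which gives

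$$Ap=\tfrac{\lambda+1}2u-\tfrac{\lambda-1}2w,\qquad Aq=\tfrac{\lambda+1}2w-\tfrac{\lambda-1}2u.$$

If the gradient is $tu$ with $t>0$, the exact step is $-2tp/(\lambda+1)$, and the new gradient is $r_\lambda tw$. The same holds with $(u,p)$ and $(w,q)$ exchanged. The point $x^0=(a'/\lambda+b')/\sqrt2$ has gradient $u$, and its iterates are

$$x^k=\frac{r_\lambda^k}{\sqrt2}\Big(\frac{(-1)^k}{\lambda}a'+b'\Big).$$

Therefore $f_A(x^k)=r_\lambda^{2k}f_A(x^0)>0$.

Part (a). Take $\nu=0$ and $\lambda=\kappa\|b\|^2/\|a\|^2\ge\kappa$. The positive eigenvalues of $A$ are $\kappa\|b\|^2$ and $\|b\|^2$, and $r_\lambda\ge r_\kappa$.

Part (b). Take $\nu=\sqrt\lambda$. Since $x=\langle a,x\rangle a'+\langle b,x\rangle b'+Ex$, the Cauchy–Schwarz inequality gives

$$\|x\|^2\le\big(\|a'\|^2/\lambda+\|b'\|^2+1/\nu\big)\langle Ax,x\rangle.$$

Moreover $\|A\|\le\lambda+2+\nu\|E\|^2$ and $\|p\|,\|q\|\le1/\cos\vartheta$. So $A$ is definite and $\kappa(A)\le\lambda\|b'\|^2+O(\sqrt\lambda)$.

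The orthogonal projection of $b'$ on the plane spanned by $u,w$ is $b/\|b\|^2$, which has norm at most $1$. Both $p$ and $q$ lie within $\tan\vartheta$ of that plane, because $\|p-u\|,\|q-w\|\le\tan\vartheta$. Hence $\|b'\|^2\le1+2\tan^2\vartheta$. ■

Kantorovich's bound, applied on the range of $A$, shows that steepest descent matches (a). Lemma 1 and part (b) give the Riemannian statement.

**Corollary 1** *Let $\Phi$ be a rule on $M$, $\dim M\ge3$, and let $\bar x\in M$ and $\lambda>1$. Let $A$ be given by Theorem 1(b) on $T_{\bar x}M$. If $f\in C^2(M)$ has a critical point at $\bar x$ with Hessian $A$, then for every $N$,*

$$\limsup_{x^0\to\bar x}\frac{f(x^N)-f(\bar x)}{f(x^0)-f(\bar x)}\ge r_\lambda^{2N}.$$

In high dimension, varying an odd rule with $k$ does not help either.

**Proposition 1** *Let $\Phi_0,\Phi_1,\dots$ be odd rules on $\mathbb R^n$, $n\ge3$. The conclusion of Theorem 1(a) holds for $k\le n-1$. It holds for all $k$ if at most $(n-1)/2$ distinct rules occur.*

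**Proof:** Fix a unit vector $u$. Let $F_k(w)=\langle\Phi_k(u),w\rangle$ for even $k$, and $F_k(w)=\langle\Phi_k(w),u\rangle$ for odd $k$. The steps in question involve at most $n-1$ distinct functions $F_k$, all odd and continuous on $S^{n-1}$. By the Borsuk–Ulam theorem they have a common zero $w$. Changing its sign if necessary, we have $\langle u,w\rangle\ge0$. Also $w\ne\pm u$, since $F_0(w)=0$.

Repeat the construction in (a) with any pair $(p,q)$ biorthogonal to $(u,w)$. Modulo $\ker A=\{u,w\}^\perp$, the search directions are again positive multiples of $-p$ and $-q$ in turn. The function values are therefore the same as there. ■

## 4 Rotated directions on surfaces

Lemma 2 fails in the plane, where two steps with $R(\vartheta)$ turn the gradient line by $2\vartheta$. We now compute the effect of this drift.

Let $A$ be positive definite on $\mathbb R^2$, with $\kappa=\kappa(A)>1$. Put $\rho=\rho_\kappa$ and $\sigma=1/r_\kappa$, so that $\sigma=(\rho+1/\rho)/2$ and $m(\sigma)=1/\rho$. Measure the directions of lines modulo $\pi$, starting from the eigenvector of the larger eigenvalue. Let $\phi_k$ be the direction of the line orthogonal to $g^k$. Then the search line from $x^k$ has direction $\phi_{k+1}$.

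**Lemma 3** *For $f_A$ we have $\|x^{k+1}\|_A=c(\phi_k,\phi_{k+1})\|x^k\|_A$, where*

$$c(\phi,\phi')=\frac{|\sigma\cos(\phi'-\phi)+\cos(\phi+\phi')|}{\sqrt{(\sigma+\cos2\phi)(\sigma+\cos2\phi')}}.\tag{3}$$

**Proof:** Write $e(\phi)=(\cos\phi,\sin\phi)$ and work in the inner product defined by $A$. There $x^k$ is orthogonal to $e(\phi_k)$, and $x^{k+1}$ is the component of $x^k$ orthogonal to $e(\phi_{k+1})$. The ratio of their norms is thus the absolute cosine of the angle between $e(\phi_k)$ and $e(\phi_{k+1})$. Finally, $\langle Ae(\phi),e(\phi')\rangle$ is a fixed positive multiple of $\sigma\cos(\phi'-\phi)+\cos(\phi+\phi')$. ■

For odd rules, each gradient line determines the search line, and hence the next gradient line. So the lines depend only on $g^0$ and the rules, and not on $A$. If the algorithm stops, one factor (3) vanishes, and we continue the sequence of lines by the same recursion.

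**Theorem 2** *Fix $\kappa>1$ and any sequence of odd rules on $\mathbb R^2$, for instance rotations through prescribed angles $\vartheta_k$. For every $N\ge1$ there are a positive definite $A$ with $\kappa(A)=\kappa$ and a point $x^0\ne0$ such that*

$$\|x^N\|_A\ge\frac{2\rho^N}{1+\rho^{2N}}\,\|x^0\|_A.$$

*There is also such a pair $(A,x^0)$ with $\limsup_k\|x^k\|^{1/k}\ge\rho$.*

**Proof:** Fix $g^0\neq0$ and rotate the axes of $A$, taking $x^0=A^{-1}g^0$. The angles become $\phi_k+\psi$, where $\psi$ is arbitrary. Put

$$\zeta=e^{2i\psi},\qquad\alpha_k=e^{2i\phi_k},\qquad\beta_k=e^{i(\phi_k+\phi_{k+1})},$$

and let $Q_N(\zeta)=\|x^N\|_A/\|x^0\|_A$. The functions

$$G(\zeta)=\prod_{k<N}\frac{\rho\,\big(\beta_k\zeta^2+2\sigma\cos(\phi_{k+1}-\phi_k)\,\zeta+\bar\beta_k\big)}{(1+\rho\alpha_k\zeta)(1+\rho\alpha_{k+1}\zeta)},\qquad
B(\zeta)=\prod_{k<N}\frac{(\zeta+\rho\bar\alpha_k)(\zeta+\rho\bar\alpha_{k+1})}{(1+\rho\alpha_k\zeta)(1+\rho\alpha_{k+1}\zeta)}$$

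are holomorphic near the closed unit disc, with $|G(0)|=\rho^N$ and $|B(0)|=\rho^{2N}$. Since $|1+\rho e^{it}|^2=2\rho(\sigma+\cos t)$, Lemma 3 gives

$$|B|=1,\qquad G^2=Q_N^2B\qquad\text{on }|\zeta|=1.$$

Let $2\gamma=\max Q_N>0$, and let $z_1,z_2$ be the roots of $z^2-(G(\zeta)/\gamma)z+B(\zeta)$. On the circle, write $G=Q_N\omega$ with $\omega^2=B$. The substitution $z=\omega y$ gives $y^2-(Q_N/\gamma)y+1=0$. As $0\le Q_N/\gamma\le2$, both roots have modulus one.

Each power sum $z_1^j+z_2^j$ is a polynomial in $G$ and $B$. By the maximum principle it has modulus at most $2$ at $\zeta=0$. There the generating function $(1-z_1t)^{-1}+(1-z_2t)^{-1}$ has no pole in $|t|<1$, so $|z_1|,|z_2|\le1$. Consequently

$$\rho^N/\gamma\le|z_1|+|z_2|\le1+|z_1z_2|=1+\rho^{2N},$$

which is the first assertion.

By Jensen's formula for $G$, the mean of $N^{-1}\log Q_N$ over the circle is at least $\log\rho$. These functions are nonpositive, so Fatou's lemma gives the same bound for the mean of their upper limit. The second assertion follows. ■

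A single rotation attains the asymptotic bound.

**Theorem 3** *Let $M$ be an oriented surface, and let $\bar x$ be a critical point of $f\in C^2(M)$ whose Hessian is positive definite with condition number $\kappa>1$. Use $R(\vartheta)$ at every step, with $|\vartheta|<\pi/2$ and $\vartheta/\pi$ irrational. For every $x^0$ in a neighbourhood of $\bar x$,*

$$\limsup_{k\to\infty}d(x^k,\bar x)^{1/k}\le\rho_\kappa\,m\Big(\frac{\sin\vartheta}{r_\kappa}\Big)<1.$$

*If $|\sin\vartheta|\le r_\kappa$, this bound equals $\rho_\kappa$.*

**Proof:** Let $\rho_*=\rho\,m(\sigma\sin\vartheta)$. Then $\rho_*<\rho\,m(\sigma)=1$. For the quadratic $f_A$ defined by the Hessian we have $\phi_k=\phi_0+k\delta$, where $\delta=\pi/2+\vartheta$. By (2) and (3), the $\pi$-periodic function $F(\phi)=\log c(\phi,\phi+\delta)$ has mean

$$\log m(\sigma\cos\delta)-\log m(\sigma)=\log\rho_*.$$

Fix $\rho'\in(\rho_*,1)$. For large $j$, the continuous function $\max\{F,-j\}$ has mean less than $\log\rho'$. By Weyl's theorem, its averages along $\phi_0+k\delta$ converge to its mean uniformly in $\phi_0$. So there is an $N$ such that

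$$\|\Psi^N(y)\|_A\le\tfrac12(\rho')^N\|y\|_A\quad\text{for all }y.$$

By Lemma 1, whenever $x^k$ is close enough to $\bar x$ we have $\|x^{k+N}\|_A\le(\rho')^N\|x^k\|_A$ in normal coordinates, and the intermediate iterates are $O(\|x^k\|)$. One value of $\rho'$ gives a neighbourhood from which the iterates converge to $\bar x$. The estimate for every other $\rho'$ then applies to a tail of the sequence. Let $\rho'\downarrow\rho_*$. ■

Rational angles give only a constant gain.

**Proposition 2** *Use $R(\vartheta)$ at every step, where $\delta=\pi/2+\vartheta=\pi p/q$ in lowest terms, $0<p<q$. On a positive definite planar quadratic, the largest value of $\lim_k\|x^k\|^{1/k}$ over all $x^0$ is $1-q/\kappa+O_q(\kappa^{-2})$ as $\kappa\to\infty$.*

**Proof:** The Chebyshev polynomial $T_q$ satisfies

$$\prod_{k<q}\big(s+\cos(t+2\pi k/q)\big)=2^{1-q}\big(T_q(s)-(-1)^q\cos qt\big).$$

By (3), every block of $q$ steps therefore multiplies $\|x\|_A$ by

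$$\frac{|(-1)^pT_q(\sigma\cos\delta)-\xi|}{T_q(\sigma)-\xi},\qquad \xi=(-1)^q\cos2q\phi_0.\tag{4}$$

This is the modulus of a Möbius function of $\xi\in[-1,1]$, so its maximum is at $\xi=\pm1$.

We have $T_q(\sigma)=1+2q^2/\kappa+O(\kappa^{-2})$. Since $\cos\delta$ is a critical point of $T_q$ with value $(-1)^p$, we also have $(-1)^pT_q(\sigma\cos\delta)=1+O(\kappa^{-2})$. Thus (4) is $O(1/\kappa)$ at $\xi=1$, and $1-q^2/\kappa+O(\kappa^{-2})$ at $\xi=-1$. Take the $q$-th root. ■

## 5 Quasiconvex functions in the plane

In this section $f\in C^1(\mathbb R^2)$ is quasiconvex, $K_k=\{x:f(x)\le f(x^k)\}$, and $K_0$ has finite diameter $D$. We assume that $g^0,\dots,g^N$ are nonzero, and all indices lie in $[0,N]$. Let $w_k$ be the least width of a strip containing $K_k$.

The rule is $R(\vartheta)$, where $\vartheta/\pi$ is *badly approximable*:

$$\inf_{q\ge1}q\operatorname{dist}(q\vartheta,\pi\mathbb Z)>0,\qquad q\text{ integer}.$$

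This holds whenever $\vartheta/\pi$ is a quadratic irrational. Constants depend only on $\vartheta$, and $C$ may change from line to line.

After a reflection we may assume that $\delta=\pi/2+\vartheta\in(0,\pi/2)$. Since $2q\delta\equiv2q\vartheta$ modulo $\pi$, there is $c_0>0$ with

$$\operatorname{dist}(q\delta,\pi\mathbb Z)\ge c_0/q\qquad(q\ge1).\tag{5}$$

The argument of $u_k=g^k/\|g^k\|$ advances by $\delta$ modulo $\pi$ at each step. For some $C_0$ it follows that

$$\text{any $T$ consecutive arguments come within $C_0/T$ of every angle, modulo $\pi$.}\tag{6}$$

Indeed, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le T$ and $|q\delta-p\pi|\le\pi/T$. By (5), $q\ge c_0T/\pi$. The first $q$ arguments lie within $\pi/T$ of the $q$ points of a grid of spacing $\pi/q$, one near each point.

The sets $K_k$ are compact, convex and strictly decreasing. Let $h_k$ be the support function of $K_k$, and let $P_k=\int_{S^1}h_k\le\pi\operatorname{diam}K_k$ be its perimeter. The use of this quantity to measure the progress of descent goes back to Manselli and Pucci(1991).

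By quasiconvexity, $\langle y-x^k,u_k\rangle\le0$ for $y\in K_k$. The line search gives $\langle x^{k+1}-x^k,u_{k+1}\rangle=0$. Let $J_k$ be the shorter arc of $S^1$ joining $u_k$ to $u_{k+1}$; its length is $\delta$ or $\pi-\delta$. Taking nonnegative combinations of $u_k$ and $u_{k+1}$, we obtain

$$h_{k+1}(u)\le\langle x^k,u\rangle\le h_k(u)\qquad(u\in J_k).\tag{7}$$

Put $\eta=\delta/10$, fix an integer $T_0>C_0/\eta$, and set $\varepsilon=\sin\eta/(8T_0)$.

The first lemma says that iterates at one end of a sublevel set cannot move far without reducing its perimeter.

**Lemma 4** *Let $b-a\ge T_0$ and $z\in K_b$. Suppose that the vectors $z-x^k$, $a\le k<b$, are nonzero and make angles at most $\eta$ with a fixed unit vector $e$. Then*

$$\|x^j-x^k\|\le C_1(P_a-P_b)\qquad(a\le j,k<b).$$

**Proof:** Suppose first that $j<k$ and that $J_j\cap J_k$ contains an arc of length $\eta$. On this arc, (7) gives

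$$0\le\langle x^j-x^k,u\rangle\le h_a(u)-h_b(u).$$

Integration yields

$$(1-\cos\eta)\|x^j-x^k\|\le P_a-P_b.\tag{8}$$

We now join any two indices by a bounded chain of such overlaps. Give $e$ the argument $-\pi/2$. By (7), $\langle z-x^k,u\rangle\le0$ on $J_k$, so $J_k\subset[-\eta,\pi+\eta]$.

Let $\psi\in[2\eta,\pi-\delta-2\eta]$. By (6), some $u_k$ with $a\le k<b$ has argument congruent modulo $\pi$ to a number $\psi'$ with $|\psi'-\psi|<\eta$. Both $\psi'$ and $\psi'+\delta$ lie in $(\eta,\pi-\eta)$, so they have no other representatives in $[-\eta,\pi+\eta]$. Hence

$$J_k=[\psi',\psi'+\delta]\supset[\psi+\eta,\psi+9\eta].$$

It follows that every arc of length $2\eta$ in $[3\eta,\pi-3\eta]$ lies in some $J_k$. Conversely, every $J_k$ contains such an arc, since its length is at least $10\eta$. Slide one of these arcs to another in at most $\pi/\eta$ moves of size at most $\eta$, and apply (8) at each move. ■

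Next we show that a long run of short steps makes the sublevel set thin.

**Lemma 5** *Let $T=b-a\ge1$ and $\Lambda/2\le\operatorname{diam}K_b\le\operatorname{diam}K_a\le\Lambda$. If $\|x^{k+1}-x^k\|\le\varepsilon\Lambda$ for $a\le k<b$, then*

$$Tw_b\le C\big(\Lambda+(P_a-P_b)\log_2(2T)\big).$$

**Proof:** Put

$$\Delta=P_a-P_b>0,\qquad v=\frac{2\Delta}T,\qquad\omega=\frac{\Lambda+\Delta\log_2(2T)}T.$$

We must show that $w_b\le C\omega$. Let $i$ minimize $P_k+vk$ over $a\le k\le b$. Then $i-a\le T/2$. Renumber so that $i=0$. Now $b\ge T/2$, and $P_0-P_t\le vt$ for $0\le t\le b$.

Choose $z\in K_b$ with $\|z-x^0\|\ge\Lambda/4$. Take orthonormal coordinates with $x^0=0$ and $z$ on the positive horizontal axis, and write $x^k=(X_k,Y_k)$. Set $C_2=C_1\max\{T_0,12C_0\}$ and fix

$$0<\gamma<\min\Big\{\frac12,\ \frac{\sin\eta}{16C_1},\ \frac{C_0}{16C_2}\Big\}.$$

If $\gamma\Lambda/\omega<T_0$, then $w_b\le\Lambda\le T_0\omega/\gamma$ and we are done. Otherwise let $S$ be the largest number of the form $2^jT_0$ not exceeding $\gamma\Lambda/\omega$. Then $S\le b$, $vS\le2\gamma\Lambda$ and $\Lambda/S\le2\omega/\gamma$.

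*Step 1.* We claim that, for integers $T_0\le t\le S$,

$$\|x^k\|\le C_1vt\qquad(0\le k<t).\tag{9}$$

Let $r=(\Lambda/4)\sin\eta$, so that $C_1vS\le r/2$ and $T_0\varepsilon\Lambda=r/2$. Suppose that $x^0,\dots,x^{t-1}$ have norm at most $r$, as they do for $t=T_0$. Then Lemma 4 applies on $[0,t]$ and gives (9). Hence $\|x^t\|\le r/2+\varepsilon\Lambda\le r$, and the claim follows by induction.

*Step 2.* Let $W(t)=\max_{0\le k<t}|Y_k|$. Suppose that $T_0\le t\le S$ and $W(t)<C_0\Lambda/(8t)$. We claim that

$$|Y|\le W(t)+\frac{4C_0}t\big(|X|+C_1vt\big)\qquad\text{for all }(X,Y)\in K_t.\tag{10}$$

By (6), for some $0\le k<t$ the supporting line $x^k+u_k^\perp$ of $K_k$ has inclination in $[C_0/t,3C_0/t]$. Since $3C_0/t<1/2$, its slope lies in $[C_0/t,4C_0/t]$. By (9), the abscissa of $z$ exceeds $X_k$ by at least $\Lambda/8$. At that abscissa the line has height at least $C_0\Lambda/(8t)-W(t)>0$.

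Thus $z$ lies strictly below the line, and so all of $K_t$ lies on or below it. This gives the upper bound for $Y$ in (10). A line of negative slope gives the lower bound.

*Step 3.* We show by induction that $W(t)\le C_2v(j+1)$ for $t=2^jT_0\le S$. For $j=0$ this follows from (9). If it holds for $t$, then

$$W(t)\le2C_2\omega\le2C_2\gamma\Lambda/t<C_0\Lambda/(8t),$$

so (10) holds for $t$. When $2t\le S$, apply (10) to $x^t,\dots,x^{2t-1}$ and use (9) for $2t$. We get $W(2t)\le W(t)+12C_0C_1v$, which completes the induction.

Finally, apply (10) with $t=S$ to $K_b\subset K_S$, where $|X|\le\Lambda$. It gives $|Y|\le C\omega$ on $K_b$. ■

Long steps are controlled by the area they remove.

**Lemma 6** *Let $a\le b$ and $\operatorname{diam}K_a\le\Lambda$. The number $H$ of indices $k\in[a,b)$ with $\|x^{k+1}-x^k\|>\varepsilon\Lambda$ satisfies*

$$H\le C\Big(1+\sqrt{(b-a)w_a/\Lambda}\Big).$$

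**Proof:** By the pigeonhole principle there is a constant $H_0$ such that any $H_0$ of these indices include two, $j<k$, with

$$\|x^j-x^k\|\le\frac{\varepsilon\Lambda}4,\qquad\|x^{j+1}-x^{k+1}\|\le\frac{\varepsilon\Lambda}4,\qquad\langle u_{j+1},u_{k+1}\rangle>0.$$

Place the segment $[x^j,x^{j+1}]$ on the horizontal axis, with $u_{j+1}$ pointing down. The segment $[x^k,x^{k+1}]\subset K_{j+1}$ lies in the closed upper half-plane. By (5), its slope has modulus at least $c_0/(k-j)$. The projections of the two segments on the axis share an interval of length at least $\varepsilon\Lambda/2$.

The region between the segments over this interval lies in $K_j$. Its interior misses $K_{k+1}$, which lies above the line through the second segment because $u_{k+1}$ has a downward component. Therefore

$$\operatorname{area}K_j-\operatorname{area}K_{k+1}\ge\frac{c_0\varepsilon^2\Lambda^2}{8(k-j)}.$$

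Form $\lfloor H/H_0\rfloor$ consecutive groups of $H_0$ long steps, and choose such a pair $j_i<k_i$ in each. Since $\operatorname{area}K_a\le w_a\Lambda$, we have

$$\sum_i\frac1{k_i-j_i}\le\frac{Cw_a}\Lambda,\qquad\sum_i(k_i-j_i)\le b-a.$$

The Cauchy–Schwarz inequality gives $\lfloor H/H_0\rfloor^2\le C(b-a)w_a/\Lambda$. ■

**Theorem 4** *Let $|\vartheta|<\pi/2$ with $\vartheta/\pi$ badly approximable. Let $f\in C^1(\mathbb R^2)$ be quasiconvex, and let $\{f\le f(x^0)\}$ have finite diameter $D$. Run Algorithm 1 with the rule $R(\vartheta)$, and let $N\ge1$. Unless one of $x^0,\dots,x^N$ is stationary, the set $\{f\le f(x^N)\}$ lies in a strip of width*

$$w_N\le C(\vartheta)\,D\,\frac{\log(2N)}N.$$

**Proof:** Let $2\le b\le N$ and $a=\lfloor b/2\rfloor$. Split the indices of $[a,b]$ into the intervals

$$I_i=\{k:\ 2^{-i-1}D<\operatorname{diam}K_k\le2^{-i}D\},\qquad i\ge0.$$

There are more than $b/2$ indices in all, so some $I_i$ has $T\ge2^{-i-2}b$ elements. With $\Lambda=2^{-i}D$ we have $\Lambda/T\le4D/b$.

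The $H$ steps within $I_i$ that are longer than $\varepsilon\Lambda$ cut it into $H+1$ blocks. For each block $[a',b']$, Lemma 5 and the inequalities $w_b\le w_{b'}\le\Lambda$ give

$$(b'-a'+1)\,w_b\le C\big(\Lambda+(P_{a'}-P_{b'})\log(2b)\big).$$

The perimeter drops add up to at most $\pi\Lambda$. Summing over the blocks gives $Tw_b\le C\Lambda(H+\log(2b))$. By Lemma 6 and the inequality between arithmetic and geometric means,

$$w_b\le C\sqrt{\frac{w_aD}b}+CD\,\frac{\log(2b)}b\le\frac{w_a}6+C_3D\,\frac{\log(2b)}b.$$

Put $V_k=kw_k/(D\log(2k))$. Since $b\le3a$, we obtain $V_b\le V_a/2+C_3$. As $V_1\le1/\log2$, the numbers $V_k$ are bounded by a constant. ■

**Corollary 2** *Under the hypotheses of Theorem 4, suppose that $\nabla f$ is $L$-Lipschitz. Unless a stationary point has been reached,*

$$f(x^N)-\min f\le C(\vartheta)\,LD^2\,\frac{\log^2(2N)}{N^2}.$$

*If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, the error is halved every $O(\sqrt\kappa\log(2\kappa))$ steps, from any starting point.*

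**Proof:** The disc of radius $\sqrt{2(f(x^N)-\min f)/L}$ about a minimizer lies in $K_N$. Hence $f(x^N)-\min f\le Lw_N^2/8$. Under strong convexity, the only stationary point is the minimizer, and $D^2\le8(f(x^0)-\min f)/\mu$. Any iterate may serve as $x^0$. ■

**Remark 2** *Theorem 4 is sharp up to the logarithm. Theorem 2 with $\kappa=(2N+1)^2$ gives a planar quadratic with $w_N\ge D/(e(2N+1))$. The restriction to the plane is also necessary. In $\mathbb R^n$ with $n\ge3$, Theorem 1(b) with $\lambda=2N+1$ gives, for each rule, a definite quadratic with $w_N\ge cD/\sqrt N$ and $f_A(x^N)\ge cLD^2/N$. Here $L=\|A\|$, and $c>0$ depends only on the rule.*

## 6 Numerical illustration

Table 1 gives the asymptotic number of iterations needed to divide $\|x^k\|_A$ by ten on a planar quadratic, from the worst starting point. The entries are evaluations of $r_\kappa$, formula (4) and $\rho_\kappa$; they are not computer runs. Both nonzero angles lie in the range used by Souza et al. The angle $\pi/\sqrt{10}$ also satisfies the hypothesis of Theorem 4.

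Table 1: Iterations per decimal digit with exact line search

| $\kappa$ | $\vartheta=0$ | $\vartheta=60^\circ$ | $\vartheta=\pi/\sqrt{10}\approx56.9^\circ$ |
|---|---|---|---|
| $10^2$ | $115$ | $39.0$ | $11.5$ |
| $10^4$ | $1.15\cdot10^4$ | $3.84\cdot10^3$ | $115$ |
| $10^6$ | $1.15\cdot10^6$ | $3.84\cdot10^5$ | $1.15\cdot10^3$ |

In Proposition 2, steepest descent has $q=2$ and the angle $60^\circ$ has $q=6$. The gain from $60^\circ$ therefore tends to $3$, while the gain from the irrational angle is asymptotic to $\sqrt\kappa$.

## 7 Final remarks

With exact line search, a suitable fixed rotation improves the order of the local iteration count from $\kappa$ to $\sqrt\kappa$ on oriented surfaces. No prescribed sequence of rotations improves the resulting factor on planar quadratics. In higher dimension, no fixed continuous rule improves the order at all.

The lower bounds concern rules that see only the current gradient direction. They do not apply to methods with memory, such as conjugate gradients. Our results also do not explain the particular counts reported by Souza et al, who use Armijo steps on a function whose Hessian at the minimizer has $\kappa=1$.

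We have not determined the best constant in Theorem 1(b), nor whether the logarithm in Theorem 4 can be removed.

## References

**Akaike, H.** (1959), On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, 11, 1-16.

**Altschuler, J. M. and Parrilo, P. A.** (2024), Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

**de Klerk, E., Glineur, F. and Taylor, A. B.** (2017), On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.*, 11, 1185-1199.

**Dussault, J. P.** (2000), Convergence of implementable descent algorithms for unconstrained optimization, *J. Optim. Theory Appl.*, 104.

**Futami, F., Iwata, T., Ueda, N. and Yamane, I.** (2021), Skew-symmetrically perturbed gradient flow for convex optimization, *Proceedings of Machine Learning Research*, 157.

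**Kalousek, Z.** (2017), Steepest descent method with random step lengths, *Found. Comput. Math.*, 17, 359-422.

**Kantorovich, L. V.** (1948), Functional analysis and applied mathematics, *Uspekhi Mat. Nauk*, 3(6), 89-185.

**Manselli, P. and Pucci, C.** (1991), Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, 38, 211-227.

**Pronzato, L. and Zhigljavsky, A.** (2011), Gradient algorithms for quadratic optimization with fast convergence rates, *Comput. Optim. Appl.*, 50, 597-617.

**Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X.**, A descent algorithm for quasiconvex optimization over Riemannian manifold, Universidade Federal do Piauí.

**Young, D.** (1953), On Richardson's method for solving linear systems with positive definite matrices, *Journal of Mathematics and Physics*, 32, 243-255.
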